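# Ad Hoc Aggregate Estimation Over Dynamic Hidden Web Databases: One Archive Replays Every Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden web database can be read only through a search form, a limited number of times per round, and only in its present state. Tracking algorithms therefore tailor their drill downs to an aggregate that is named in advance. We determine the cost of naming it afterwards.

Suppose that the result of a drill down follows an unknown, time-varying Markov chain on $S$ states for $T$ rounds. We construct one archive from which every adaptive algorithm with $G$ drill downs per round can be replayed, with the correct distribution apart from a small, detected failure probability. For $G\ge\log T$, the smallest possible budget of such an archive is

$$\Theta\big(G\cdot\min\{T,\ S\log(2+T/S)\}\big).$$

No mixing or coverage condition is needed. Without the Markov property, replay requires budget $\Omega(GT/\log T)$. Even then, one schedule with budget $O(G\log T)$ matches the minimax error of tailored algorithms, up to a constant, for every linear aggregate and every profile of change.

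## 1 Introduction

This paper studies how to query a changing database today for questions that will be asked only later.

**Hidden Web Databases:** A hidden database answers a conjunctive search query with at most $k$ matching tuples. Aggregates are estimated by random *drill downs*, which add predicates until the answer fits [2]. Liu, Thirumuruganathan, Zhang and Das [1] introduced the dynamic problem. In each round, a limited budget must be divided between starting new drill downs and reissuing old ones. They showed that the right division depends on the aggregate and on how the database changes.

**Problem Motivations:** This dependence leaves two problems open in [1, §5.1 and §8].

- *Ad hoc queries.* The aggregate may be chosen after the relevant rounds have passed, when it is too late to tune the query plan.
- *Workloads.* Many aggregates may share one budget while calling for different plans.

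**Challenges:** Over $T$ rounds, an algorithm with budget $G$ can start $GT$ drill downs and return to any of them at any time. It can also collect rare results and then spend its whole budget on them. Reissuing every drill down in every round covers all these possibilities, but multiplies the budget by $T$. We know of no better general method in earlier work.

**Problem of Universal Archiving:** We ask for one query strategy whose log lets us simulate any tracking algorithm afterwards. The log then inherits that algorithm's guarantees, whatever its aggregate, estimator or error measure.

**Outline of Technical Results:** BACKOFF-ARCHIVE follows a simple rule. Whenever a drill down is reissued, its randomized waiting time doubles, except that for each observed state a fixed number of the longest waits are reset to one round. A replay splices logged transitions that meet in the same state in the same round. The main work is to show that the transitions it needs never run out, even in very rare states.

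Our contributions are as follows.

- BACKOFF-ARCHIVE replays every adaptive algorithm with overhead $O(S\log(2+T/S))$ when $G\ge\log T$ (Theorem 3.1). For fixed $S$, the overhead falls from $T$ to $\log T$.
- No archive does better in order, unless the trivial overhead $T$ is already smaller. This holds even if it may issue arbitrary conjunctive queries (Theorem 4.1).
- Without the Markov property, the overhead is $\Omega(T/\log T)$ already for two states (Theorem 4.2).
- For arbitrary database histories, HARMONIC-ESTIMATOR answers all ad hoc linear aggregates with minimax-order error at overhead $O(\log T)$ (Theorem 5.1).

**Paper Organization:** §2 defines the model. §3 develops the archive and §4 proves the lower bounds. §5 treats arbitrary histories. §6 covers workloads and fixed query plans, §7 reviews related work, and §8 concludes.

## 2 Motivation

We first describe what an algorithm can observe, and then what an archive must preserve.

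### 2.1 Model of Dynamic Hidden Web Databases

**Query Interface:** We use the round-update model of [1], with $m$ categorical attributes and rounds $1,\dots,T$, where $T\ge2$. A query *overflows* if it matches more than $k$ tuples. A *signature* is a root-to-leaf path in the query tree. Its drill down returns the first node on that path that does not overflow.

**Units and Probes:** There are $N$ *units*. Unit $i$ has a *state* $X_t(i)$ in round $t$, and the trajectories of different units are independent and identically distributed. A *probe* reveals the current state of one unit. The model has two readings.

- *Signatures.* Units are independently drawn signatures, so their supply is unlimited. The state is a chosen summary of the drill-down result. Trajectories are then i.i.d. for every fixed database history. A probe costs $O(\log(m+1))$ queries, by binary search along the path.
- *Cells.* Units are disjoint queries that never overflow and whose contents evolve independently under a common law. A probe costs one query.

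The dynamics are *Markov on $S$ states* if a trajectory is a Markov chain on $\{1,\dots,S\}$. The initial law and the transition matrices are arbitrary and unknown, and the matrices may differ in every round. An example with $S=k+1$ is the tuple count of a cell whose $k$ slots are filled and vacated independently at common, time-varying rates.

For finite $N$, the *census* records, for each round $t\ge2$ and each pair of states $z,z'$, how many units have $X_{t-1}=z$ and $X_t=z'$. In the cell reading it determines the true value of every aggregate $\sum_i f(X_{t-1}(i),X_t(i))$, including all single-round aggregates of the states.

### 2.2 Objectives of Archiving

A *$G$-tracker* is any algorithm that makes at most $G$ probes per round. Each probe may depend on its coins and on all earlier answers, which together form its *transcript*. The RESTART-, REISSUE- and RS-ESTIMATORs of [1] are trackers when their budgets are counted in drill downs.

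We may assume that a tracker never probes a unit twice in one round. By exchangeability, we may also assume that it takes new units in the order $1,2,\dots$. Thus it does not probe unit $i$ before round $b(i)=\lceil i/G\rceil$.

An *archive* with budget $B$ is a $B$-tracker. It is *$(G,\eta)$-universal* for a class of dynamics if every $G$-tracker $\mathcal A$ has a replay procedure with two properties:

- It reads only the archive's transcript.
- Under all dynamics in the class, its output is within total variation distance $\eta$ of the transcript of $\mathcal A$.

This is an approximate form of Blackwell's comparison of experiments [3]. Probing every unit $i$ in all rounds from $b(i)$ onward gives a $(G,0)$-universal archive with budget $GT$.

We use one concentration bound throughout. Let $\xi_1,\xi_2,\dots$ be finitely many $0/1$ variables. Suppose that their conditional probabilities $p_n$, given the past, always sum to at most $\Gamma$. The product $\prod_n 2^{\xi_n}/(1+p_n)$ has mean one, so

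$$\mathbb E\,2^{\sum\xi_n}\le e^{\Gamma},\qquad \Pr\Big[\sum\xi_n>1.5\,\Gamma+x\Big]\le2^{-x}.\tag{1}$$

## 3 BACKOFF-ARCHIVE

We begin with three examples that explain the design, then give the algorithm and its analysis.

### 3.1 Motivating Examples

**Example 1 (Many units):** A restarting tracker sees $GT$ independent units. An archive that only reissues sees $B$ of them. So the archive must keep admitting new units.

**Example 2 (Long waits):** A tracker may revisit each of $GT/2$ units after $T/2$ rounds. It then observes $GT/2$ independent transitions across the middle round. An archive of one-round transitions holds only $B$ of these. So the archive also needs long waits.

**Example 3 (Rare states):** A tracker may spend half its time collecting units of a type with frequency about $1/T$, and then follow about $G$ of them closely. A schedule that ignores the answers gives this type only a $1/T$ share of its probes. So waits must depend on the observed states.

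### 3.2 Algorithm BACKOFF-ARCHIVE

Set

$$\Lambda=\lceil\log_2(2T^2/\eta)\rceil,\qquad K=12G+\Lambda,\qquad M=G+SK,$$

$$J=\max\{0,\lceil\log_2(GT/M)\rceil\},\qquad B=G+5M(J+1)+\Lambda .$$

A *leg* is the wait between two consecutive probes of a unit. A leg of *level* $\ell\ge0$ has a length drawn uniformly from $\{2^\ell,\dots,2^{\ell+1}-1\}$. A *node* $(u,z)$ consists of a round and a state.

**Algorithm 1: BACKOFF-ARCHIVE.** In each round $u$:

1. Probe the units whose legs end at $u$. The *old level* of such a unit is the level of that leg. Also probe the new units, those with $b(i)=u$, and give them old level $-1$. Halt if this would take more than $B$ probes.
2. For each state $z$, consider the units just found in $z$. Give level $0$ to the $K$ with the highest old levels, or to all of them if there are fewer. Give every other unit its old level plus one.
3. Start a leg of the assigned level on each probed unit. The *queue* of node $(u,z)$ lists the legs starting there in increasing order of level.

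Ties are broken by unit index. In particular, the order of a queue does not depend on the lengths drawn for its legs.

A *request* $(i,t)$ is a probe of unit $i$ in round $t$ by the tracker being replayed. A level-$\ell$ leg starting at $u$ is *safe* for this request if $u+2^{\ell+1}-1\le t$.

**Algorithm 2: REPLAY.** Give each unit $i$ a pointer, initially at the node $(b(i),X_{b(i)}(i))$. Run the tracker, and answer a request $(i,t)$ as follows.

1. While the pointer is at a node with round less than $t$, remove the first remaining leg from that node's queue. Fail if there is none or if it is unsafe. Otherwise move the pointer to the node where the leg ended.
2. Return the state at the pointer.

The replay also fails if the archive has halted. A request in round $t$ uses only the first $t$ rounds of the archive, so a replay can run either live or afterwards.

### 3.3 Theoretical Analysis

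If the supply of units is unlimited, we restrict attention to the first $GT$.

**Theorem 3.1.** *BACKOFF-ARCHIVE has budget*

$$B=O\big(S\,(G+\log(T/\eta))\,\log(2+T/S)\big).$$

*For every $N$, all Markov dynamics on $S$ states, every $G$-tracker $\mathcal A$, and every event $F$ concerning the transcript and the census,*

$$(1-\eta)\Pr_{\mathcal A}[F]\ \le\ \Pr[\text{the replay succeeds and }F\text{ holds}]\ \le\ \Pr_{\mathcal A}[F].$$

*Here $\Pr_{\mathcal A}$ refers to running $\mathcal A$ directly on the database. In particular, the archive is $(G,\eta)$-universal.*

The order of $B$ follows from $M\ge SG$. For the rest, we first fix a sequence $\sigma$ of requests. It is ordered by round, has at most $G$ requests per round, and does not request unit $i$ before round $b(i)$. In the analysis we let the archive continue past a halt, and count the halt as a failure.

**Virtual Units:** Define $N$ virtual units, each of which *rides* a different real unit. Initially virtual unit $i$ rides real unit $i$. A virtual unit is *present* at $(u,z)$ if its real unit is probed in round $u$ and found in state $z$. Its *next request* there is its first request in $\sigma$ with round greater than $u$.

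At each node, sort the virtual units present by the position in $\sigma$ of their next requests. Those with no next request come last, in index order. Match this list, in order, with the node's queue. Each virtual unit then rides the real unit of its leg. Let $Y_t(i)$ be the state in round $t$ of the real unit that $i$ rides. Rematching does not change this state.

The archive's coins are independent uniform variables, one for each round and real unit, which determine the leg lengths.

**Lemma 3.1.** *The array $Y$ has the same law and the same census as $X$, and is independent of the coins. Given $Y$, the coins of rounds before $u$ determine which legs start in round $u$, their levels, and their riders.*

*Proof.* Fix all coins. The assignment of riders after round $u$ is a permutation determined by $X_1,\dots,X_u$, and it puts every virtual unit on a real unit in its own state. Given $X_1,\dots,X_u$, the variables $Y_{u+1}(i)$ are therefore independent transitions of the chain from the states $Y_u(i)$. Also $Y_1=X_1$. So $Y$ has the law of $X$ for every value of the coins, which proves independence.

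The virtual transitions in each round are a permutation of the real ones, so the censuses agree. Finally, $X_{u+1}$ is determined by $Y_{u+1}$ and the assignment after round $u$. That assignment uses no coin of round $u$. The last claim follows by induction on $u$. ∎

**Lemma 3.2.** *Until it fails, the replay of $\sigma$ moves pointer $i$ along the legs of virtual unit $i$ and answers $(i,t)$ with $Y_t(i)$. It fails only if the archive halts or some virtual unit receives a leg that is unsafe for its next request.*

*Proof.* Use induction on the removals from queues. Suppose the current request $(i,t)$ is about to remove a leg at $(u,z)$. By induction, $i$ is present there and $(i,t)$ is its next request.

Each earlier removal at $(u,z)$ was made for the next request of another virtual unit present there, and that request precedes $(i,t)$. Conversely, take any virtual unit present whose next request precedes $(i,t)$. That request moved its pointer along its legs from a round at most $u$ to a round after $u$. It therefore removed exactly one leg at $(u,z)$.

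So the number of earlier removals equals the number of virtual units ahead of $i$ in the sorted list. The leg now at the front exists and is the one matched with $i$. ∎

For $j\ge0$, let $I(u,j)$ be the set of virtual units with a request in rounds $u+1,\dots,u+2^{j+2}-2$. This set depends only on $\sigma$, and

$$|I(u,j)|\le 2^{j+2}G.$$

Let $W(u,j,z)$ count the members of $I(u,j)$ that arrive at $(u,z)$ on a leg of level at least $j$. Put $W(u,j)=\sum_zW(u,j,z)$.

The next lemma shows that the same $K$ resets serve all time scales at once.

**Lemma 3.3.** *If $W(u,j,z)\le K$ for all $0\le j<T$, then every virtual unit at $(u,z)$ that has a next request receives a safe leg.*

*Proof.* Let $n$ units be present, of which $a_j$ have old level at most $j-1$. These $a_j$ units get new level at most $j$. Among the other $n-a_j$ units, $\min\{K,n-a_j\}$ are reset. So the queue contains exactly $\min\{n,a_j+K\}$ legs of level at most $j$.

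Take a virtual unit whose highest safe level is $j$. Such a $j<T$ exists because level $0$ is always safe. Level $j+1$ is unsafe for it, so it belongs to $I(u,j)$. So does every virtual unit ahead of it. Its position in the sorted list is therefore at most

$$\min\{n,\ a_j+W(u,j,z)\}\le\min\{n,\ a_j+K\}.$$

Hence its leg has level at most $j$. ∎

**Lemma 3.4.** *Given any value of $Y$, the following holds with probability at least $1-\eta$: the archive does not halt, and $W(u,j)\le K$ for all $u\le T$ and $0\le j<T$.*

*Proof.* Condition on $Y$ and reveal the coins in order of round. By Lemma 3.1, each length is still uniform when it is revealed, and the leg's level and rider are already known.

Fix $u$. Call a level-$\ell$ leg a *candidate* if it starts in one of the $2^\ell$ rounds $u-2^{\ell+1}+1,\dots,u-2^\ell$. Only candidates can end at $u$, and each does so with conditional probability $2^{-\ell}$. A level-$\ell$ leg lasts at least $2^\ell$ rounds. So a unit, real or virtual, has at most one candidate of each level.

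The conditional probabilities contributing to $W(u,j)$ thus sum to at most

$$|I(u,j)|\sum_{\ell\ge j}2^{-\ell}\le8G.\tag{2}$$

By (1), $\Pr[W(u,j)>K\mid Y]\le2^{-\Lambda}$.

Now count all legs ending at $u$. Split the legs of each real unit into *runs* with levels $0,1,2,\dots$. At most $M$ runs begin in any round. The level-$\ell$ leg of a run starts fewer than $2^{\ell+1}$ rounds after the run begins. So the runs containing a level-$\ell$ candidate begin within an interval of at most $3\cdot2^\ell$ rounds, and there are at most $3M2^\ell$ such candidates. There are also at most $GT$ of them, one per admitted unit. The conditional probabilities therefore sum to at most

$$\sum_{\ell\ge0}\min\{3M,\ GT2^{-\ell}\}\le3MJ+2M\le3M(J+1).$$

By (1), round $u$ needs more than $B$ probes with probability at most $2^{-\Lambda}$. A union bound over at most $2T^2$ events finishes the proof. ∎

*Proof of Theorem 3.1.* Fix the coins of $\mathcal A$. A possible transcript $\pi$ then determines a request sequence $\sigma$. A direct run produces $\pi$ exactly when $X$ agrees with the answers of $\pi$ on $\sigma$. Likewise, the replay of $\mathcal A$ produces $\pi$ exactly when the replay of the fixed sequence $\sigma$ succeeds and returns those answers.

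Construct $Y$ from this $\sigma$, and fix a census $C$. Let $E$ be the event that $Y$ agrees with $\pi$ and has census $C$. By Lemma 3.1, $\Pr[E]=\Pr_{\mathcal A}[\pi,C]$. By Lemma 3.2,

$$\Pr[\text{the replay outputs }\pi\text{ and the census is }C]=\Pr[E]\cdot\Pr[\text{the replay of }\sigma\text{ succeeds}\mid E].$$

Since $E$ depends only on $Y$, Lemmas 3.2–3.4 place the last factor in $[1-\eta,1]$. Sum over $(\pi,C)\in F$ and average over the coins of $\mathcal A$. ∎

## 4 Key Question: Can an Archive Be Cheaper?

We now show that the product of $S$ and the logarithm is necessary, and that the Markov property cannot be dropped. Throughout this section $N\ge GT$, and $T$ exceeds an absolute constant.

### 4.1 Information in One Probe

Fix $\delta_1=1$ and $\delta_2,\dots,\delta_T\in(0,1]$. For $h\in\mathbb R^T$, with $h_0=0$, and $0\le s<t\le T$, define

$$\rho(s,t)=\prod_{s<u\le t}(1-\delta_u),\qquad \Delta_h(s,t)=h_t-\rho(s,t)h_s,\qquad e_h(s,t)=\frac{\Delta_h(s,t)^2}{1-\rho(s,t)}.$$

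Also put $\rho(t,t)=1$ and $e_h(t,t)=0$.

Suppose that $|\Delta_h(t-1,t)|\le\delta_t/2$ for all $t$. Let $P_h$ be the following chain on $\{-1,1\}$. In round $t$, with probability $\delta_t$, the sign is redrawn with mean $\Delta_h(t-1,t)/\delta_t$. Otherwise it is kept. Induction gives

$$\mathbb E X_t=h_t,\qquad \mathbb E[X_t\mid X_s=x]=\rho(s,t)x+\Delta_h(s,t).\tag{3}$$

Label a probe $(s,t)$ if it occurs in round $t$ and its unit was last probed in round $s$. For a first probe, $s=0$.

**Lemma 4.1.** *For any adaptive algorithm, the Kullback–Leibler divergence of its transcript under $P_0$ from its transcript under $P_h$ is at most $2\,\mathbb E_0\sum e_h(s,t)$, where the sum is over its probes.*

*Proof.* Given the transcript so far, the law of an answer depends only on the last observation of the same unit. Write $\rho=\rho(s,t)$ and $\Delta=\Delta_h(s,t)$. We have

$$|\Delta|=\Big|\sum_{s<u\le t}\rho(u,t)\Delta_h(u-1,u)\Big|\le\frac{1-\rho}{2}.$$

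So the conditional mean $\mu=\rho x+\Delta$ under $P_h$ satisfies $1-\mu^2\ge(1-\rho)/2$. The divergence of this answer is at most its $\chi^2$-divergence, which is $\Delta^2/(1-\mu^2)\le2e_h(s,t)$. Apply the chain rule. ∎

### 4.2 Optimality of BACKOFF-ARCHIVE

**Theorem 4.1.** *For $S\ge2$, every $(G,1/8)$-universal archive for Markov dynamics on $S$ states has budget*

$$B=\Omega\big(G\min\{T,\ S\log(2+T/S)\}\big).$$

*Proof.* We build many small changes, each detectable by some $G$-tracker. We then show that one probe cannot help detect many of them.

*The instances.* Assume $T\ge2^{18}$ and put $c=\min\{\lfloor S/2\rfloor,\lfloor T/2^{18}\rfloor\}$. Let $H\ge2^{14}$ be the largest power of four not exceeding $T/(16c)$. Set $\delta_t=1/H$ for $t\ge2$, and write $\rho=1-1/H$ and $\alpha=16/\sqrt{GH}$.

A state consists of a permanent class, uniform on $\{1,\dots,c\}$, and a sign. Under the *null* law, the signs in all classes follow $P_0$.

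A *scale* is a power of two $\tau\in[64\sqrt H,H]$. The number of scales is

$$L=\tfrac12\log_2H-5=\Omega(\log(T/c)).$$

For each scale, choose at least $T/(16\tau)$ disjoint windows of $4\tau$ rounds, all after round $\lfloor T/2\rfloor$.

An *alternative* is specified by a class $a$, a scale $\tau$ and one of its windows. Under it, the signs in class $a$ follow $P_h$ and the other classes are unchanged. Here $h$ is zero outside the window and on its first quarter. It rises linearly to $\alpha$ on the second quarter, equals $\alpha$ on the third, and falls linearly to zero on the fourth. This is a valid choice because

$$|\Delta_h(t-1,t)|\le\alpha/\tau+\alpha/H\le2\alpha/\tau\le1/(2H).$$

*Each alternative is detectable.* A tracker first probes $G$ new units in each of the first $\lfloor T/2\rfloor$ rounds. The number it finds in class $a$ is binomial with mean at least $4GH$. By Chebyshev's inequality, this number is at least $GH$ with probability at least $15/16$.

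The tracker probes the first $G\tau$ of these units during the first quarter of the window. It probes each again exactly $2\tau$ rounds later, and averages $X_{s+2\tau}-\rho^{2\tau}X_s$ over them. By (3), each term has mean $0$ under the null and $\alpha$ under the alternative. Under both, its second moment is $1-\rho^{4\tau}\le4\tau/H$. The average thus has variance at most $4/(GH)=\alpha^2/64$. Comparing it with $\alpha/2$ gives a test whose overall error is at most $1/8$ under either law.

Replaying this test gives error at most $1/4$. So the archive's transcripts under the two laws are at total variation distance at least $1/2$. By Pinsker's inequality their divergence, denoted $\mathrm{KL}$, is at least $1/2$. Weighting each alternative by its scale gives

$$\sum_{\text{alternatives}}\tau\cdot\mathrm{KL}\ \ge\ cLT/32.\tag{4}$$

*Each probe contributes little.* Expand every divergence as in Lemma 4.1. All expectations are under the same null law, so we may bound the sum probe by probe. Class labels have the same distribution under all the laws. A probe therefore contributes only to alternatives of its own class.

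Consider a probe $(s,t)$ with $s\ge1$, and put $g=\min\{t-s,H\}$. Then $1-\rho^{t-s}\ge g/(2H)$, so

$$2e_h(s,t)\le\frac{8H}{g}(h_t-h_s)^2+4h_s^2 .$$

At each scale, the first term is nonzero for at most two windows and the second for at most one. Also $|h_t-h_s|\le\alpha\min\{g/\tau,1\}$. The probe's contribution to the left side of (4) is thus at most

$$16\alpha^2H\sum_\tau\min\{g/\tau,\ \tau/g\}+4\alpha^2\sum_\tau\tau\ \le\ 72\alpha^2H=\frac{18432}{G}.$$

A first probe contributes at most $2\alpha^2\sum_\tau\tau$, which is smaller. There are at most $BT$ probes, so (4) gives $B=\Omega(cLG)$.

If $c=\lfloor S/2\rfloor$, then $cL=\Omega(S\log(2+T/S))$. Otherwise $c=\Omega(T)$. ∎

Theorems 3.1 and 4.1, together with the trivial archive of §2.2, give the optimal order.

**Corollary 4.1.** *For $S\ge2$ and $G\ge\log T$, the least budget of a $(G,1/8)$-universal archive for Markov dynamics on $S$ states is $\Theta(G\min\{T,\ S\log(2+T/S)\})$.*

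**Arbitrary Search Queries:** The lower bound is not limited to drill downs. Take $d$ address attributes with values modulo $k+2$, and one further attribute for the state. Addresses with coordinate sum zero are the cells, and each holds one tuple showing its state. Every other address holds one permanent tuple for each state value. Permanent tuples are ranked first.

A query that leaves an address attribute free matches at least $k+1$ permanent tuples, so its answer is known in advance. Any other query can be answered from at most one probe. For large $d$, the lower bounds of this section therefore hold for archives that issue arbitrary conjunctive top-$k$ queries.

### 4.3 Necessity of the Markov Property

**Theorem 4.2.** *Every $(G,1/8)$-universal archive for arbitrary trajectory laws on two states has budget $\Omega(GT/\log T)$.*

*Proof.* Let $r=\lceil\log_2T\rceil$ and $n=\lfloor T/(r+1)\rfloor$. Use $r$ *early* blocks of $n$ rounds, followed by one *final* block of $n$ rounds. In any remaining rounds the state is $0$. Partition the early rounds into groups $A_1,\dots,A_n$, each containing one round from every early block.

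The early states of a unit are independent fair bits. The unit also has an independent hidden bit. Its state in the $a$-th final round is the hidden bit plus its states on $A_a$, modulo two. The hidden bit has mean $1/2$ under the null and $1/2+\varepsilon$ under the alternative, where $\varepsilon=4/\sqrt{nG}\le1/4$.

A $G$-tracker can assign $G$ separate units to each group and its final round. It learns $nG$ hidden bits and distinguishes the two laws with error at most $1/16$. As before, the divergence between the archive's transcripts must then be at least $1/2$, for every partition.

Call a unit *covered* if the archive probes it in all rounds of some group. An answer has different conditional laws under the two hypotheses only when it reveals a hidden bit for the first time. This requires a covered unit and contributes at most $4\varepsilon^2$ to the divergence. So the expected number of covered units is at least $1/(8\varepsilon^2)=nG/128$.

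Now choose the partition by independent uniform permutations of the early blocks. The archive's early probes are independent of this choice. Suppose it probes a unit in a fraction $p_i$ of block $i$, and let $p$ be the mean of the $p_i$. The unit is covered with probability at most

$$\min\Big\{1,\ n\prod_ip_i\Big\}\le\min\{1,np^r\}\le n^{1/r}p\le2p.$$

The values $p$ sum to at most $B$ over all units. Hence $2B\ge nG/128$. ∎

## 5 HARMONIC-ESTIMATOR

### 5.1 Problem of BACKOFF-ARCHIVE

Drill-down results may have no small Markov summary, and Theorem 4.2 then rules out cheap replay in general. Its hard aggregate, however, is a parity over many rounds. We show that linear aggregates need only logarithmic overhead on every history.

Use the signature reading. For a SUM or COUNT aggregate with any selection condition, let $Z_t$ be the unbiased estimate from one drill down in round $t$ [1, 2], scaled to lie in $[-1,1]$. Put $Z_0=0$ and $\mu_t=\mathbb EZ_t$. A *linear aggregate* is

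$$\theta(\mu)=\sum_t\beta_t\mu_t.$$

This includes single-round values, changes between any two rounds, and running averages.

A *profile* is a sequence $\delta$ as in §4.1. Let $\mathcal C(\delta)$ contain all trajectory laws, Markov or not, with

$$\mathbb E|Z_t-Z_{t-1}|\le2\delta_t\qquad(t\ge2).$$

This holds, for example, if round $t$ changes the result of at most a $\delta_t$ fraction of signatures. Let $R(\theta,\delta)$ be the minimax mean squared error over $\mathcal C(\delta)$ among adaptive $G$-trackers that probe $Z$ and know $\theta$ and $\delta$ from the start.

### 5.2 Algorithm HARMONIC-ESTIMATOR

Let $\kappa=\sum_{g=1}^T1/g$ and $G'=\lceil2\kappa G\rceil$.

**Algorithm 3: HARMONIC-ESTIMATOR.**

1. For each round $t$, list $G$ copies of the pair $(0,t)$.
2. For each round $s$, independently draw $G'$ gaps $g\in\{1,\dots,T\}$ with probabilities $1/(\kappa g)$. List $(s,s+g)$ whenever $s+g\le T$.
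3. Redraw step 2 if more than $1.5G'+\log_2(2T)$ of its pairs end in the same round.
4. Give each listed pair $(s,t)$ its own random signature. Drill down in round $t$, and also in round $s$ if $s\ge1$. Store the results.
5. Once the aggregate and the profile are named, output $\hat\theta=\sum\varphi(s,t)\,(Z_t-\rho(s,t)Z_s)$. The sum is over the listed pairs, with the weights $\varphi$ defined in the proof below.

Steps 1–4 use $O(G\log T)$ probes in every round. They depend on neither the aggregate nor the profile.

**Theorem 5.1.** *There is an absolute constant $C_0$ such that, for every linear aggregate $\theta$, every profile $\delta$ and every law in $\mathcal C(\delta)$,*

$$\mathbb E(\hat\theta-\theta(\mu))^2\le C_0\,R(\theta,\delta).$$

*Proof.* Ignore step 3 at first. The expected number of copies of a pair is $w(0,t)=G$, or $w(s,t)=G'/(\kappa(t-s))\ge2G/(t-s)$ for $s\ge1$. Define

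$$\mathcal E(h)=\sum_{0\le s<t\le T}w(s,t)e_h(s,t),\qquad \Pi=\{h:\ |\Delta_h(t-1,t)|\le\delta_t\text{ for all }t\},$$

$$\omega=\max\{\theta(h):\ h\in\Pi,\ \mathcal E(h)\le1\}.$$

We compare both errors with $\omega^2$.

*The schedule dominates every tracker.* For $s<u<t$,

$$\Delta_h(s,t)=\Delta_h(u,t)+\rho(u,t)\Delta_h(s,u),$$

$$1-\rho(s,t)=(1-\rho(u,t))+\rho(u,t)(1-\rho(s,u)).$$

Cauchy–Schwarz gives $e_h(s,t)\le e_h(s,u)+e_h(u,t)$, which also holds for $u=t$. Averaging over $u\in\{s+1,\dots,t\}$ yields

$$e_h(s,t)\le\sum_{s<u\le t}\frac{e_h(s,u)}{u-s}+\sum_{s<u<t}\frac{e_h(u,t)}{t-u}.$$

In any run of a $G$-tracker, each round is the left end of at most $G$ probe labels and the right end of at most $G$. Apply the last inequality to the labels with $s\ge1$, and charge the first probes to $w(0,t)$. This gives

$$\sum_{\text{probes}}e_h(s,t)\le\mathcal E(h).\tag{5}$$

*Lower bound on $R$.* Let $h$ attain $\omega$. The laws $P_0$ and $P_{h/2}$ belong to $\mathcal C(\delta)$, and their aggregates differ by $\omega/2$. By Lemma 4.1 and (5), any tracker's transcripts under them have divergence at most $1/2$, hence total variation distance at most $1/2$. Under one of the two laws, its error is at least $\omega/4$ with probability at least $1/4$. So $R\ge\omega^2/64$.

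*Choice of weights.* Define a linear map $\Psi$ by

$$(\Psi h)_{s,t}=\sqrt{\frac{w(s,t)}{1-\rho(s,t)}}\ \Delta_h(s,t).$$

Then $\mathcal E(h)=\|\Psi h\|^2$. The set $\Pi$ is compact, convex and symmetric, and $h=0$ is strictly feasible. Convex duality gives

$$\omega=\min_y\big(\|y\|+\gamma(y)\big),\qquad \gamma(y)=\max_{h\in\Pi}|\theta(h)-\langle y,\Psi h\rangle|.$$

Take a minimizer $y$ and set $\varphi(s,t)=y_{s,t}/\sqrt{w(s,t)(1-\rho(s,t))}$.

*Bias and variance.* We have $\mathbb E\hat\theta=\langle y,\Psi\mu\rangle$. Since $|\Delta_\mu(t-1,t)|\le3\delta_t$, the vector $\mu/3$ lies in $\Pi$. The bias is therefore at most $3\gamma(y)$.

Put $v=\min\{1,\sum_{s<u\le t}\delta_u\}$. Then $\mathbb E(Z_t-Z_s)^2\le4v$ and $1-\rho(s,t)\ge v/2$. Hence

$$\mathbb E(Z_t-\rho(s,t)Z_s)^2\le8v+2(1-\rho(s,t))^2\le18(1-\rho(s,t)).$$

The contributions of different draws are independent, so

$$\operatorname{Var}\hat\theta\le18\sum_{s<t} w(s,t)\,\varphi(s,t)^2\,(1-\rho(s,t))=18\|y\|^2.$$

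The mean squared error is at most $18\|y\|^2+9\gamma(y)^2\le18\omega^2$.

Finally, the expected number of drawn pairs ending in any given round is at most $G'$. By (1) and a union bound, step 3 accepts with probability at least $1/2$. Conditioning on acceptance at most doubles the mean squared error. Thus $C_0=36\cdot64$ suffices. ∎

## 6 System Design

We record two consequences of §3 for a system that serves many analysts.

### 6.1 Dimension 1: Workloads

**Corollary 6.1.** *Under Markov dynamics on $S$ states, let $q$ given $G$-trackers meet their accuracy requirements except with probabilities $p_1,\dots,p_q$. The requirements may refer to the dynamics and to the census. One archive with budget*

$$O\big(S\,(G+\log(qT/\eta))\log(2+T/S)\big),$$

*built without knowing the trackers, meets all the requirements with probability at least $1-\eta-\sum_ip_i$.*

*Proof.* Apply Theorem 3.1 with $\eta/q$. Replay each tracker on its own copy of the queues, and take a union bound. ∎

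Separate execution would cost $qG$ probes per round. The replays share data, so they are not independent of one another. Each tracker must be chosen independently of the archive's contents, or from a fixed list covered by the corollary.

### 6.2 Dimension 2: Fixed Query Plans

A *fixed plan* chooses its probes without looking at the answers, as a rotation design does. It cannot collect rare states, and the factor $S$ then no longer multiplies $G$.

**Corollary 6.2.** *Under Markov dynamics on $S$ states with $N\ge G$, one archive with budget*

$$O\big((G+S\log(ST/\eta))\log T\big)$$

*replays every fixed plan of budget $G$ within total variation distance $\eta$.*

*Proof.* Take $\Lambda=\lceil\log_2(3ST^2/\eta)\rceil$. In each round $u$, make $G$ extra probes, of units $1,\dots,G$, and let $F_u(z)$ count those found in state $z$. Use these probes only to replace $K$ at node $(u,z)$ by

$$K_u(z)=75(F_u(z)+\Lambda).$$

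Set $M=G+75(G+S\Lambda)$, recompute $J$ and $B$, and add $G$ to the budget. Lemmas 3.1–3.3 and the bound on halting in Lemma 3.4 hold as before.

Let $p=\Pr[X_u(1)=z]$, and let $n_z$ count the members of $I(u,j)$ with $Y_u(i)=z$. Then $n_z$ is binomial with parameters $|I(u,j)|$ and $p$. Given $Y$, the argument for (2) bounds the conditional probabilities contributing to $W(u,j,z)$ by a total of $2^{1-j}n_z$. Using (1) and $e^x-1\le3.2x$ on $[0,2]$, we get

$$\mathbb E\,2^{W(u,j,z)}\le\mathbb E\,e^{2^{1-j}n_z}\le e^{25.6\,Gp}\le2^{37Gp}.$$

Also $\mathbb E\,2^{-F_u(z)}\le e^{-Gp/2}$. So each of the inequalities

$$W(u,j,z)\le37Gp+\Lambda,\qquad F_u(z)\ge Gp/2-\Lambda$$

fails with probability at most $2^{-\Lambda}$. Together they imply $W(u,j,z)\le K_u(z)$. A union bound over at most $3ST^2$ events shows that the replay returns the answers of $Y$ with probability at least $1-\eta$. ∎

## 7 Related Work

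**Aggregate Estimation over Hidden Web Databases:** Dasgupta et al. [2] gave unbiased drill-down estimators for static databases, and Sheng et al. [4] determined the cost of crawling. Rounds, signatures, reissuing and the ad hoc query model come from Liu et al. [1]. They observe that stored drill downs can be reused for a new aggregate, but do not bound the loss against a plan tailored to it.

**Repeated Surveys:** Partial replacement of a sample is classical; see Patterson [5]. Kowalski and Wesołowski [6] study best linear unbiased estimators for given rotation patterns with gaps. Nijman, Verbeek and van Soest [7] bound the relative efficiency of rotating panels uniformly over linear parameters, within an analysis-of-variance model. Our comparison class contains all adaptive designs and all estimators.

**Estimation for Slowly Changing Inputs:** Dharangutte and Musco [8] use damped differences of the kind found in Algorithm 3. Woodruff, Zhang and Zhang [9] use differences at all dyadic scales. Gokhale, Khodak and Silwal [10] adapt the effort to the size of each change. These works bound the total cost of estimating a specified sequence of values. They do not compare one rate-limited schedule with all tailored ones. The duality step in Theorem 5.1 follows Donoho's modulus-of-continuity method [11].

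**Replay from Logs:** Li et al. [12] replay bandit algorithms on logged data. The closest precedent for Algorithm 2 is the queue-based evaluator of Mandel et al. [13], from which we take the idea of serving logged transitions from per-state queues. That work evaluates algorithms on a given log. Here the problem is to collect a log, under a rate limit, that suffices for a complete run of any tracker. Joining short walks into long ones appears in Das Sarma, Gollapudi and Panigrahy [14]. Randomized exponential backoff is familiar from Ethernet [15], and randomization against congestion from Valiant and Brebner [16]. To our knowledge, the per-state reset rule, the universality theorems and the lower bounds are new.

## 8 Conclusion And Future Work

Under Markov dynamics, the choice of tracking algorithm can be postponed until after the data are collected. For $G\ge\log T$, this costs a factor $\Theta(\min\{T,S\log(2+T/S)\})$ in budget. For arbitrary histories, general replay costs almost a factor $T$, while linear aggregates need only $O(\log T)$.

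The results are asymptotic. We have not optimized the constants or run experiments. Three questions remain:

1. Can the additive $\log T$ next to $G$ in Theorem 3.1 be removed?
2. HARMONIC-ESTIMATOR may be biased and needs the profile when it computes an answer. Can its weights be learned from the archive with the same guarantee?
3. What is the optimal overhead when the database may change between any two queries?
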